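\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wt}{\widetilde}

\title{A short proof of the representation theorems for a filtering model with a first passage time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of two representation theorems of Nakashima.
The first represents conditional expectations of stochastic integrals, given a Brownian motion and the first passage time of an independent one.
The second is the filtering equation for an It\^o process stopped when a hidden Brownian motion with bounded drift reaches zero.
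We compute conditional means on the survival events by It\^o's product rule and differentiate them in time.
It suffices that the integrands be locally in $L^p$ for some $p>2$, where the original statements ask for as much as $p>6$.
The second theorem is proved with a sign and two smaller misprints corrected; as printed in the arXiv version, it can fail for a constant process.
\end{abstract}

\section{Introduction}

Duffie and Lando \cite{DL} showed that a first passage time can acquire a hazard rate when the underlying process is observed with noise.
Kusuoka \cite{Ku} studied the behaviour of hazard rates under a change of measure and introduced a filtering model.
Nakagawa \cite{Ng} extended that model and computed its hazard rate by means of pinned Brownian motion.
\c{C}etin \cite{Ce} obtained the hazard rate for a hidden one-dimensional diffusion, and derived filtering equations from a martingale representation theorem.
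Frey, R\"osler and Lu \cite{FRL} treated a related model through a stochastic partial differential equation for the conditional density.
Nakashima \cite{Ns} gave explicit formulas for general It\^o processes in Nakagawa's model, without the pinned measure.
His proof treats each kind of integral separately. It computes with killed transition densities for step integrands, and passes to the limit by estimates on derivatives of the heat kernel.

In this paper we derive both theorems of \cite{Ns} from one application of It\^o's product rule, followed by a differentiation in time.
No martingale representation theorem, conditioned process or equation for the conditional density is needed, and no result of \cite{Ns} is used.

We begin with the theorem for independent Brownian motions.
Let $(\Omega,\cB,P,\{\cB_t\})$ satisfy the usual conditions, and let $B,\hat B,W$ be independent $\cB_t$-Brownian motions of dimensions $1,d,1$.
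The completed right-continuous filtration of a process $X$ is written $\cG^X_t$.
Put
\[
g(t,x)=\frac{e^{-x^2/2t}}{\sqrt{2\pi t}},\qquad
g_k=\frac{\partial^k g}{\partial x^k},\qquad
\Phi(t,x)=\int_{-\infty}^x g(t,y)\,dy,
\]
with $\Phi(0,x)=1$ for $x>0$.
Fix $a>0$, and let $\tau$ be the first zero of $B^a=a+B$.
Its survival function, density and hazard rate are
\[
q(t)=2\Phi(t,a)-1,\qquad \gamma(t)=-g_1(t,a),\qquad \lambda(t)=\gamma(t)/q(t).
\]
Let $N_t=1_{\{\tau\le t\}}$ and $\cF^W_t=\bigcap_{u>t}(\cG^W_u\vee\sigma\{\tau\wedge u\})$.
Since $\tau$ is independent of $W$, the process $M_t=N_t-\int_0^{t\wedge\tau}\lambda(s)\,ds$ is an $\cF^W_t$-martingale.

Let $\cL^p$ consist of the $\cB_t$-progressive processes $f$ with $E\int_0^T|f_s|^pds<\infty$ for all $T$, and let $\cL^{2+}=\bigcup_{p>2}\cL^p$.
The kernels of \cite{Ns} are, for $s<r$ (and also $s=r$ in the case of $U$),
\begin{align*}
H^{(k)}(r,s;f)&=E[1_{\{\tau>s\}}f_s\,g_k(r-s,B^a_s)\mid\cG^W_s],\\
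\hat H^{(k)}(r;f)&=\int_0^rH^{(k)}(r,s;f)\,ds,\\
U(r,s;f)&=E[1_{\{\tau>s\}}f_s\,(2\Phi(r-s,B^a_s)-1)\mid\cG^W_s],\\
\bar H(r;f)&=q(r)^{-1}\{\hat H^{(2)}(r;f)+2\lambda(r)\hat H^{(0)}(r;f)\},\\
\bar U(r,s;f)&=q(r)^{-1}\{H^{(1)}(r,s;f)+\lambda(r)U(r,s;f)\}.
\end{align*}
Section \ref{sec:2} shows that the integrands below exist at almost every time, which is all that the formulas require.

\begin{thm}\label{th1}
Let $t,T\ge0$, and write $f^T=f1_{[0,T]}$.

\noindent{\rm(1)} If $f\in\cL^{2+}$, then
\[
E\Big[\int_0^Tf_s\,dB_s\Bigm|\cF^W_t\Big]=-\int_0^t\bar H(r;f^T)\,\frac{dM_r}{\lambda(r)}.
\]
{\rm(2)} If $f\in\cL^2$, then
\[
E\Big[\int_0^tf_s\,ds\Bigm|\cF^W_t\Big]=\int_0^tE[f_s|\cF^W_s]\,ds
-\int_0^t\Big(\int_0^r\bar U(r,s;f)\,ds\Big)\frac{dM_r}{\lambda(r)}.
\]
{\rm(3)} If $f\in\cL^2$, then
\[
E\Big[\int_0^Tf_s\,dW_s\Bigm|\cF^W_t\Big]=\int_0^{T\wedge t}E[f_s|\cF^W_s]\,dW_s
-\int_0^t\Big(\int_0^r\bar U(r,s;f^T)\,dW_s\Big)\frac{dM_r}{\lambda(r)}.
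\]
{\rm(4)} If $f\in\cL^2$, then $E[\int_0^Tf_s\,d\hat B^j_s\mid\cF^W_t]=0$ for $j=1,\dots,d$.
\end{thm}

This contains Theorem 1.1 of \cite{Ns}, whose four parts assume $f\in\cL^p$ with $p>4$, $p>4$, $p>6$ and $p>2$ respectively.

We turn to the filtering model. Let $X,Z,Y$, with values in $\mathbf R,\mathbf R^n,\mathbf R$, solve
\begin{align*}
dX_t&=dB_t+b_0(t,X_t,Z_t)\,dt,& X_0&=x_0>0,\\
dZ_t&=\sigma_1(t,X_t,Z_t)\,d\hat B_t+b_1(t,X_t,Z_t)\,dt,& Z_0&=z_0,\\
dY_t&=\sigma_2(t,Y_t)\,dW_t+b_2(t,X_{t\wedge\tau},Y_t)\,dt,& Y_0&=y_0.
\end{align*}
The coefficients are bounded and continuously differentiable, and $\sigma_2\ge\epsilon>0$.
In this model $\tau$ is the first zero of $X$, $N_t=1_{\{\tau\le t\}}$, and $q,\lambda$ are taken with $a=x_0$.
The observed filtration is $\cF_t=\bigcap_{u>t}(\cG^Y_u\vee\sigma\{\tau\wedge u\})$.
Write $b_t=b_0(t,X_t,Z_t)$ and $\beta_t=b_2(t,X_{t\wedge\tau},Y_t)/\sigma_2(t,Y_t)$, and put
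\begin{gather*}
\wt B_t=B_t+\int_0^tb_s\,ds,\qquad \wt W_t=W_t+\int_0^t\beta_s\,ds,\\
\rho_t=\exp\Big(\int_0^tb_s\,d\wt B_s+\int_0^t\beta_s\,d\wt W_s-\frac12\int_0^t(b_s^2+\beta_s^2)\,ds\Big).
\end{gather*}
For an arbitrary horizon $T_0$, let $d\wt P=\rho_{T_0}^{-1}dP$, and let $\wt\rho_t=\wt E[\rho_t|\cF_t]$ for $t<T_0$.
The quantities defined below at a time $t$ do not depend on the choice of $T_0>t$.

Let $\Sigma$ be the class of processes
\begin{equation}\label{F}
F_t=F_0+\int_0^tf_1(s)\,ds+\int_0^tf_2(s)\,dW_s+\int_0^tf_3(s)\,dB_s+\int_0^tf_4(s)\cdot d\hat B_s
\end{equation}
with $F_0$ constant and $f_1,f_2,f_3,f_4^1,\dots,f_4^d\in\cL^{2+}$. For $F\in\Sigma$ set
\begin{align*}
(LF)_t&=1_{\{\tau>t\}}f_1(t),& (D_0F)_t&=\beta_tF_{t\wedge\tau}+1_{\{\tau>t\}}f_2(t),\\
(D_2F)_t&=1_{\{\tau>t\}}f_4(t),& (D_1F)_t&=b_tF_{t\wedge\tau}+1_{\{\tau>t\}}f_3(t),
\end{align*}
and
\begin{align*}
I^{(k)}(r,s;f)&=\wt E[1_{\{\tau>s\}}\rho_sf_s\,g_k(r-s,X_s)\mid\cG^Y_s],\\
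\hat V_1(r;F)&=\int_0^rI^{(1)}(r,s;D_0F)\,d\wt W_s+\int_0^r\{I^{(2)}(r,s;D_1F)+I^{(1)}(r,s;LF)\}\,ds,\\
\hat V(r;F)&=\frac{\hat V_1(r;F)+\lambda(r)\big(\wt E[1_{\{\tau>r\}}\rho_rF_r\mid\cG^Y_r]-q(r)F_0\big)}{\wt\rho_{r-}\,q(r)}.
\end{align*}
Finally, let $\bar\beta_r=E[\beta_r|\cF_r]$ and
\[
\lambda^*(r)=\lambda(r)-\hat V(r;1),\quad
M^*_t=N_t-\int_0^{t\wedge\tau}\lambda^*(r)\,dr,\quad
W^*_t=\wt W_t-\int_0^t\bar\beta_r\,dr.
\]

\begin{thm}\label{th2}
Under $P$, $M^*$ is an $\cF_t$-martingale and $W^*$ is an $\cF_t$-Brownian motion.
For $F\in\Sigma$, the filter $\bar F_t=E[F_{t\wedge\tau}|\cF_t]$ has the following properties.

\noindent{\rm(1)} For every $t\ge0$,
\[
\bar F_t=F_0+\int_0^t\bar f_0(r;F)\,dM^*_r+\int_0^t\bar f_1(r;F)\,dr+\int_0^t\bar f_2(r;F)\,dW^*_r,
\]
where
\begin{align*}
\bar f_0(r;F)&=-1_{\{\tau\ge r\}}\{\hat V(r;F)-\hat V(r;1)\bar F_{r-}\}/\lambda^*(r),\\
\bar f_1(r;F)&=E[(LF)_r|\cF_r],\\
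\bar f_2(r;F)&=E[(D_0F)_r|\cF_r]-\bar\beta_r\bar F_{r-}.
\end{align*}
{\rm(2)} If $F_\tau=0$ on $\{\tau<\infty\}$, then $\bar f_0(r;F)=-1_{\{\tau\ge r\}}\bar F_{r-}$, both $dr\,dP$-a.e.\ and at $r=\tau<\infty$.
This applies in particular if, for some $C,\alpha>0$ and all $t>0$,
\[
1_{\{|X_t|\le1\}}1_{\{\tau>t\}}|F_t|\le C|X_t|^\alpha .
\]
\end{thm}

\begin{rem}
This is Theorem 1.2 of \cite{Ns}, with $p>6$ weakened to $p>2$ and with three corrections. Our comparison is with the arXiv version, where $\lambda^*,M^*,W^*$ carry double tildes.

The main correction is that $\hat V(r;1)$ appears there with a plus sign in both $\lambda^*$ and $\bar f_0$.
To see that this cannot stand, take $b_0=\mu\ne0$, $b_2=0$ and $F\equiv1$.
Then $\bar F\equiv1$, but the printed formula gives $1+2\int_0^t\hat V(r;1)\,dr$ for $t<\tau$.
Here $\hat V(\cdot\,;1)=\lambda-\lambda^*$ does not vanish, since $\lambda^*$ is the hazard rate for Brownian motion with drift $\mu$.

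We have also replaced $X_r$ by $X_{r\wedge\tau}$ in $\bar f_2$, as $F\equiv1$ again requires, and $1_{\{\tau>r\}}$ by its predictable version $1_{\{\tau\ge r\}}$ in $\bar f_0$.
That $F_0$ is constant is implicit in \cite{Ns}, being the case $t=0$ of the formula.
\end{rem}

The proof rests on the fact that $\bar H$ and $\bar U$ are the derivatives in $r$ of $2\hat H^{(0)}/q$ and $U/q$, which describe conditional means given survival up to time $r$.
The ingredients have precedents.
The closest is \c{C}etin's Theorem 2.2 in \cite{Ce}, which writes the filtered survival probability as a stochastic integral whose kernel contains the survival function of the hidden process, and differentiates that kernel in time to find the hazard rate.
We apply this device to an arbitrary It\^o process under the reference measure.
Lemma \ref{inv} is a conditional form of the single-jump calculus of Dellacherie \cite{De} and Chou and Meyer \cite{CM}; see \cite{AJR} for general formulas of this kind.
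Lemma \ref{proj} and the change of measure are standard in filtering \cite{BC}, and the passage from the first theorem to the second follows the plan of \cite{Ns}.
We use textbook stochastic calculus \cite{RY} freely.

\section{Estimates for the integrands}\label{sec:2}

In this section and the next we are in the setting of Theorem \ref{th1}, and we write $\cG_t=\cG^W_t$ and $\cF_t=\cF^W_t$.
The functions $\gamma$, $\lambda$ and $1/q$ are bounded on bounded intervals, and
\begin{equation}\label{q}
(1/q)'=\lambda/q .
\end{equation}

We first fix versions.
For given $f$, all kernels are computed from one regular conditional law of $(f_s,B^a_{s\wedge\tau})$ given $\cG_s$, obtained by conditioning on the $\cG_t$-predictable $\sigma$-field under $e^{-s}ds\,dP$.
They are then jointly measurable.
Integrands against $ds$ and $dW$ are taken progressive, and integrands against $dM$ predictable.
The latter is possible because $\cG_{r-}=\cG_r$, so that a measurable $\cG_t$-adapted process has a predictable modification.

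Integrals against $M$ are pathwise Stieltjes integrals.
For every $\cF_t$-predictable set $A$, the martingale property of $M$ gives
\begin{equation}\label{comp}
E\int_0^\infty1_A\,dN=E\int_0^\tau1_A\,\lambda(r)\,dr .
\end{equation}
Thus a relation between predictable processes holds a.s.\ at $r=\tau$ if and only if it holds $dr\,dP$-a.e.\ on $\{r\le\tau\}$.
In particular, the choice of versions does not affect any integral.

\begin{prop}\label{ker}
Let $T>0$.

\noindent{\rm(1)} If $f\in\cL^{2+}$, then $E\int_0^T|\bar H(r;f)|\,dr<\infty$ and
\[
\frac{2\hat H^{(0)}(r;f)}{q(r)}=\int_0^r\bar H(u;f)\,du .
\]
{\rm(2)} If $f\in\cL^2$, then $E\int_0^T\int_0^r\bar U(r,s;f)^2\,ds\,dr<\infty$ and, for a.e.\ $s$ and all $r>s$,
\[
\frac{U(r,s;f)}{q(r)}-\frac{U(s,s;f)}{q(s)}=\int_s^r\bar U(u,s;f)\,du .
\]
\end{prop}

\begin{proof}
(1) By scaling, $\int_0^\infty|g_2(u,x)|\,du=c/x$ for $x>0$, with $c<\infty$.
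Let $f\in\cL^p$ with $p>2$, so that the conjugate exponent $p'$ is less than $2$.
The Green function of $B^a$ killed at $0$ is $2(x\wedge a)$, whence
\[
E\int_0^{T\wedge\tau}(B^a_s)^{-p'}ds\le T+2\int_0^1x^{1-p'}dx<\infty .
\]
By H\"older's inequality,
\[
E\int_0^T\!\!\int_0^r|H^{(2)}(r,s;f)|\,ds\,dr\le c\,E\int_0^{T\wedge\tau}\frac{|f_s|}{B^a_s}\,ds<\infty .
\]
Since $2g(v,x)=\int_0^vg_2(u,x)\,du$ for $x>0$, Fubini's theorem now gives
$2\hat H^{(0)}(r;f)=\int_0^r\hat H^{(2)}(u;f)\,du$.
Both claims follow from this and (\ref{q}).

(2) For $x>0$, the first passage density from $x$ is $-g_1(\cdot,x)$, so
$2\Phi(v,x)-1=1+\int_0^vg_1(u,x)\,du$.
Hence $U(r,s;f)=U(s,s;f)+\int_s^rH^{(1)}(u,s;f)\,du$, and (\ref{q}) gives the identity.

The variable $\ell_{r,s}=-1_{\{\tau>s\}}g_1(r-s,B^a_s)$ is nonnegative and independent of $W$.
It has mean $\gamma(r)$ by the Markov property, and $\int_s^\infty\ell_{r,s}\,dr\le1$.
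The Cauchy--Schwarz inequality gives
$H^{(1)}(r,s;f)^2\le\gamma(r)E[\ell_{r,s}f_s^2|\cG_s]$, and so
\[
E\int_0^T\!\!\int_0^rH^{(1)}(r,s;f)^2\,ds\,dr\le(\sup\gamma)\,E\int_0^Tf_s^2\,ds .
\]
Together with $|U(r,s;f)|\le E[|f_s|\mid\cG_s]$, this proves the bound.
\end{proof}

\section{The representation for independent Brownian motions}

We first recall how stochastic integrals project onto $\cG_\infty$.

\begin{lemma}\label{proj}
{\rm(1)} If $\eta$ is integrable and $\cB_s$-measurable, then $E[\eta|\cG_\infty]=E[\eta|\cG_s]$.

\noindent{\rm(2)} If $\phi\in\cL^2$, then $E[\int_0^t\phi_s\,dW_s|\cG_\infty]=\int_0^tE[\phi_s|\cG_s]\,dW_s$.

\noindent{\rm(3)} If $\phi$ is progressive and $E[(\int_0^t\phi_s^2ds)^{1/2}]<\infty$, then $\int_0^t\phi_s\,dB_s$ and $\int_0^t\phi_s\,d\hat B^j_s$ have conditional mean zero given $\cG_\infty$.
\end{lemma}

\begin{proof}
By L\'evy's theorem, $(B,\hat B,W)$ is a $\cB_t$-Brownian motion.
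So $\cB_s$, the increments of $W$ after $s$, and those of $(B,\hat B)$ after $s$ are independent.
This gives (1), and also (2) and (3) for $\phi=\eta1_{(s,s']}$ with $\eta$ bounded and $\cB_s$-measurable.
It\^o's isometry extends both statements to $\cL^2$.
Truncation and the Burkholder--Davis--Gundy inequality give the rest of (3).
\end{proof}

Next we compute means on the survival event $\{\tau>r\}$.
For $r\ge0$ put
\[
S^r_s=\begin{cases}1_{\{\tau>s\}}(2\Phi(r-s,B^a_s)-1),&s<r,\\ 1_{\{\tau>r\}},&s\ge r.\end{cases}
\]
The function $2\Phi(r-s,x)-1$ solves the backward heat equation and vanishes at $x=0$.
Also $S^r$ is a.s.\ continuous at $s=r$, since $P[\tau=r]=0$.
By It\^o's formula, $S^r$ is therefore a martingale with values in $[0,1]$, and
\begin{equation}\label{S}
S^r_t=q(r)+\int_0^t\psi_s\,dB_s,\qquad \psi_s=2\cdot1_{\{s<r\wedge\tau\}}\,g(r-s,B^a_s).
\end{equation}
In particular $E\int_0^\infty\psi_s^2\,ds\le1$.

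\begin{prop}\label{surv}
Let $F$ be given by {\rm(\ref{F})} with $F_0=0$ and all coefficients in $\cL^2$. For $0\le r\le t$,
\[
E[1_{\{\tau>r\}}F_t|\cG_\infty]=\int_0^tE[S^r_sf_1(s)|\cG_s]\,ds+\int_0^tE[S^r_sf_2(s)|\cG_s]\,dW_s+2\hat H^{(0)}(r;f_3).
\]
\end{prop}

\begin{proof}
By (\ref{S}) and the product rule,
\[
1_{\{\tau>r\}}F_t=S^r_tF_t=\int_0^tS^r_s\,dF_s+\int_0^tF_s\psi_s\,dB_s+\int_0^t\psi_sf_3(s)\,ds .
\]
The Cauchy--Schwarz and Doob inequalities give
$E[(\int_0^tF_s^2\psi_s^2\,ds)^{1/2}]\le E[\sup_{s\le t}F_s^2]^{1/2}<\infty$ and $E\int_0^t|\psi_sf_3(s)|\,ds<\infty$.
Now apply Lemma \ref{proj} to each term.
The integrals against $B$ and $\hat B$ disappear, and the last term gives $2\hat H^{(0)}(r;f_3)$.
\end{proof}

Means on the survival events determine the conditional expectation, as follows.

\begin{lemma}\label{inv}
Let $k$ be $\cG_t$-predictable with $E\int_0^t|k_u|\,du<\infty$ for all $t$, and put $K_r=\int_0^rk_u\,du$.
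Suppose that $t\mapsto\xi_t$ is continuous in $L^1$ and
\[
E[1_{\{\tau>r\}}\xi_t|\cG_\infty]=q(r)K_r\qquad(0\le r\le t).
\]
Then $E[\xi_t|\cF_t]=-\int_0^tk_r\lambda(r)^{-1}dM_r$ for every $t$.
\end{lemma}

\begin{proof}
The right-hand side is
\[
\zeta_t=K_{t\wedge\tau}-1_{\{\tau\le t\}}k_\tau/\lambda(\tau).
\]
It is $\cF_t$-measurable, and $E|\zeta_u-\zeta_t|\le2E\int_t^u|k_r|\,dr$ for $u\ge t$.
Since $\tau$ is independent of $\cG_\infty$ and $(qK)'=qk-\gamma K$, we have for $r\le t$
\[
E[1_{\{\tau>r\}}\zeta_t|\cG_\infty]=q(t)K_t+\int_r^t\{\gamma(u)K_u-q(u)k_u\}\,du=q(r)K_r .
\]
Thus, for $u>0$, $\xi_u-\zeta_u$ integrates to zero over each set $G\cap\{\tau>r\}$ with $G\in\cG_u$ and $0\le r<u$.
These sets form a $\pi$-system that contains $\Omega$ and generates $\cG_u\vee\sigma\{\tau\wedge u\}$.
Hence $E[(\xi_u-\zeta_u)1_A]=0$ for $A\in\cF_t$ and $u>t$.
Let $u\downarrow t$.
\end{proof}

The next proposition contains all four parts of Theorem \ref{th1}.

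\begin{prop}\label{main}
Let $F$ be as in Proposition {\rm\ref{surv}}, with $f_3\in\cL^{2+}$. Put
\[
k_r=\int_0^r\bar U(r,s;f_1)\,ds+\int_0^r\bar U(r,s;f_2)\,dW_s+\bar H(r;f_3).
\]
Then $E\int_0^t|k_r|\,dr<\infty$ for all $t$, and
\begin{equation}\label{rep}
E[F_t|\cF_t]=\int_0^tE[f_1(s)|\cF_s]\,ds+\int_0^tE[f_2(s)|\cF_s]\,dW_s-\int_0^t\frac{k_r}{\lambda(r)}\,dM_r .
\end{equation}
Moreover, for a.e.\ $r$,
\begin{equation}\label{k}
\begin{split}
q(r)k_r={}&\int_0^rH^{(1)}(r,s;f_1)\,ds+\int_0^rH^{(1)}(r,s;f_2)\,dW_s\\
&+\hat H^{(2)}(r;f_3)+\lambda(r)E[1_{\{\tau>r\}}F_r|\cG_r].
\end{split}
\end{equation}
\end{prop}

\begin{proof}
The integrability of $k$ follows from Proposition \ref{ker}.
For $f\in\cL^2$ write $f^o_s=E[f_s|\cF_s]$. We claim that, for each $r$ and a.e.\ $s$,
\begin{equation}\label{key}
E[S^r_s(f_s-f^o_s)|\cG_s]=1_{\{s<r\}}\,q(r)\int_s^r\bar U(u,s;f)\,du .
\end{equation}
For $s\ge r$ this holds because $S^r_s=1_{\{\tau>r\}}$ is $\cF_s$-measurable.

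Let $s<r$.
On $\{\tau>s+1/m\}$, the variable $f^o_s$ agrees with a $\cG_{s+1/m}$-measurable variable $\eta_m$.
So on $\{\tau>s\}$ it agrees with $\eta=\limsup_m\eta_m$, which is $\cG_s$-measurable.
Conditioning $1_{\{\tau>s\}}f^o_s$ on $\cG_s$ shows that $\eta=U(s,s;f)/q(s)$.
Now $S^r_s$ vanishes off $\{\tau>s\}$, is independent of $\cG_s$, and has mean $q(r)$.
The left side of (\ref{key}) is therefore
\[
U(r,s;f)-q(r)\,U(s,s;f)/q(s),
\]
and Proposition \ref{ker}(2) proves the claim.

Apply Proposition \ref{surv} to
$\xi_t=F_t-\int_0^tf^o_1(s)\,ds-\int_0^tf^o_2(s)\,dW_s$.
By (\ref{key}) and Proposition \ref{ker}(1), for $r\le t$,
\begin{align*}
\frac{E[1_{\{\tau>r\}}\xi_t|\cG_\infty]}{q(r)}
={}&\int_0^r\!\!\int_s^r\bar U(u,s;f_1)\,du\,ds+\int_0^r\!\!\int_s^r\bar U(u,s;f_2)\,du\,dW_s\\
&+\int_0^r\bar H(u;f_3)\,du\;=\;\int_0^rk_u\,du .
\end{align*}
The last step is Fubini's theorem, ordinary and stochastic.
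The stochastic version applies because $E\int_0^r\int_0^u\bar U(u,s;f_2)^2\,ds\,du<\infty$, and the It\^o integral, being a linear isometry, commutes with Bochner integrals.
Lemma \ref{inv} now gives (\ref{rep}).

For (\ref{k}), insert the definitions of $\bar U$ and $\bar H$ into $q(r)k_r$. The coefficient of $\lambda(r)$ is
\[
\int_0^rU(r,s;f_1)\,ds+\int_0^rU(r,s;f_2)\,dW_s+2\hat H^{(0)}(r;f_3).
\]
By Proposition \ref{surv} with $t=r$ and Lemma \ref{proj}(1), this is $E[1_{\{\tau>r\}}F_r|\cG_r]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
For $R=B$, $W$ or $\hat B^j$ we have $E[\int_0^Tf_s\,dR_s|\cB_t]=\int_0^tf^T_s\,dR_s$, and $\cF_t\subset\cB_t$.
So each assertion is (\ref{rep}) with a single nonzero coefficient.
\end{proof}

\section{Change of probability measure}

We return to the filtering model.
Since $T_0$ is arbitrary, it is enough to consider times before $T_0$, and statements at time $\tau$ will refer to the event $\{\tau<T_0\}$.
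We may therefore set $b_0=b_2=0$ after $T_0$.

By Girsanov's theorem, $(\wt B,\hat B,\wt W)$ is then a $\cB_t$-Brownian motion under $\wt P$, and $X=x_0+\wt B$.
The equation $dY_t=\sigma_2(t,Y_t)\,d\wt W_t$ has a unique strong solution, and $d\wt W_t=dY_t/\sigma_2(t,Y_t)$, so $\cG^Y_t=\cG^{\wt W}_t$.
Thus the preceding two sections apply under $\wt P$, with $a=x_0$ and with $\wt M_t=N_t-\int_0^{t\wedge\tau}\lambda(r)\,dr$ in the role of $M$.

The process $\wt\rho_t=\wt E[\rho_{T_0}|\cF_t]$ is a martingale with a strictly positive terminal value, so neither it nor its left limit ever vanishes.
Bayes' formula reads $\wt E[\rho_t\eta|\cF_t]=\wt\rho_tE[\eta|\cF_t]$ for $P$-integrable $\cB_t$-measurable $\eta$.
Write $\pi_r(f)=E[f_r|\cF_r]$.

\begin{prop}\label{zakai}
For $F\in\Sigma$,
\begin{equation}\label{Z}
d(\wt\rho_r\bar F_r)=\wt\rho_{r-}\Big\{\pi_r(LF)\,dr+\pi_r(D_0F)\,d\wt W_r-\frac{\hat V(r;F)}{\lambda(r)}\,d\wt M_r\Big\},
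\end{equation}
and $\wt E\int_0^t\wt\rho_{r-}|\hat V(r;F)|\,dr<\infty$. In particular,
\begin{equation}\label{Z1}
d\wt\rho_r=\wt\rho_{r-}\Big\{\bar\beta_r\,d\wt W_r-\frac{\hat V(r;1)}{\lambda(r)}\,d\wt M_r\Big\}.
\end{equation}
\end{prop}

\begin{proof}
Since $d\rho_r=\rho_r(b_r\,d\wt B_r+\beta_r\,d\wt W_r)$, the product rule gives
\[
d(\rho_rF_{r\wedge\tau})=\rho_r\{(LF)_r\,dr+(D_0F)_r\,d\wt W_r+(D_1F)_r\,d\wt B_r+(D_2F)_r\cdot d\hat B_r\}.
\]
As $b$ and $\beta$ are bounded, $\sup_r\rho_r$ and $\sup_r\rho_r^{-1}$ have moments of all orders.
Also $F\in\cL^{2+}$ under $P$.
By H\"older's inequality, the four coefficients above belong to $\cL^{2+}$ under $\wt P$.

Apply Proposition \ref{main} under $\wt P$ to $\rho_tF_{t\wedge\tau}-F_0$.
Under $\wt P$ we have $H^{(k)}(r,s;\rho f)=I^{(k)}(r,s;f)$, so (\ref{k}) says exactly that $k_r=\wt\rho_{r-}\hat V(r;F)$.
Bayes' formula turns (\ref{rep}) into (\ref{Z}).
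Taking $F\equiv1$ gives (\ref{Z1}).
\end{proof}

\begin{prop}\label{innov}
We have $\lambda^*(r)>0$ at $r=\tau$ and $dr\,dP$-a.e.\ on $\{r\le\tau\}$.
Under $P$, $M^*$ is an $\cF_t$-martingale and $W^*$ is an $\cF_t$-Brownian motion.
\end{prop}

\begin{proof}
By (\ref{Z1}), $\wt\rho_\tau=\wt\rho_{\tau-}\lambda^*(\tau)/\lambda(\tau)$.
Hence $\lambda^*(\tau)>0$, and (\ref{comp}) under $\wt P$ gives the rest of the first claim.
The product rule and (\ref{Z1}) give
\[
d(\wt\rho_rM^*_r)=M^*_{r-}\,d\wt\rho_r+\wt\rho_{r-}\frac{\lambda^*(r)}{\lambda(r)}\,d\wt M_r .
\]
By the bound in Proposition \ref{zakai}, this is a $\wt P$-local martingale.
So $M^*$ is a $P$-local martingale.
Localization and monotone convergence give $E\int_0^{t\wedge\tau}\lambda^*(r)\,dr=E[N_t]\le1$, so it is a martingale.

The process $W^*$ is continuous and $\cF_t$-adapted, and $W^*_t=W_t+\int_0^t(\beta_r-\bar\beta_r)\,dr$.
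Hence $E[W^*_t-W^*_s|\cF_s]=0$ for $s<t$, and its quadratic variation is $t$.
L\'evy's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
The first sentence of the theorem is Proposition \ref{innov}.

(1) The filter is the quotient of the processes in (\ref{Z}) and (\ref{Z1}), and these jump only at $\tau$.
Away from $\tau$ we have $d\wt M_r=-1_{\{\tau\ge r\}}\lambda(r)\,dr$, so It\^o's formula for a quotient gives
\begin{align*}
d\bar F_r={}&\pi_r(LF)\,dr+\{\pi_r(D_0F)-\bar\beta_r\bar F_{r-}\}(d\wt W_r-\bar\beta_r\,dr)\\
&+1_{\{\tau\ge r\}}\{\hat V(r;F)-\hat V(r;1)\bar F_{r-}\}\,dr .
\end{align*}
The first line is $\bar f_1\,dr+\bar f_2\,dW^*_r$, and the second is $-\bar f_0\lambda^*\,dr$.
At $\tau$, the same two equations give
\[
\bar F_\tau-\bar F_{\tau-}=\frac{\lambda(\tau)\bar F_{\tau-}-\hat V(\tau;F)}{\lambda(\tau)-\hat V(\tau;1)}-\bar F_{\tau-}=\bar f_0(\tau;F).
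\]
This jump and the term $-\bar f_0\lambda^*\,dr$ add up to $\bar f_0\,dM^*_r$.

(2) If $F_\tau=0$, then $\bar F_t=0$ on the $\cF_t$-measurable event $\{\tau\le t\}$, and so $\bar F_\tau=0$ by right continuity.
The last display gives $\bar f_0(\tau;F)=-\bar F_{\tau-}$.
Both $\bar f_0(r;F)$ and $\bar F_{r-}$ are predictable, so (\ref{comp}) under $\wt P$ extends the equality to a.e.\ $r\le\tau$.
Finally, the bound by $C|X_t|^\alpha$ implies $F_\tau=0$: let $t\uparrow\tau$ along the rationals and use the continuity of $F$ and $X$.
\end{proof}

\end{document}
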